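# On the Query Complexity of Nikaido–Isoda Stationarity without Cross-Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of an $\varepsilon$-stationary point of the regularized Nikaido–Isoda function of a stochastic game with smooth, player-convex costs and compact convex strategy sets. Marrinan, Shanbhag and Yousefian give a dimension-free bound of $O(\varepsilon^{-4})$ samples. Their scheme samples the derivative of each cost with respect to the rivals' strategies. We determine how many queries are needed when only each player's gradient in its own strategy can be sampled, with variance at most $\sigma^2$. Fix the smoothness constant $L$, a bound on the Nikaido–Isoda function, and a regularization parameter in $[L,2L]$. For two players, small $\varepsilon$, and dimension $n$ exceeding $\varepsilon^{-2}$ by a logarithmic factor, the worst-case number of queries is
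$$\Theta\big(n\varepsilon^{-4}+n^2\sigma^2\varepsilon^{-6}\big).$$
The lower bound covers all randomized methods, including those that reuse samples. For $\sigma=0$, the restriction on the dimension is necessary up to the logarithm.

## 1. Introduction

Consider $N\ge2$ players. Player $\nu$ selects $x^\nu\in X^\nu\subset\mathbb R^{n_\nu}$ to minimize $\theta_\nu(x^\nu,x^{-\nu})=\mathbb E[\tilde\theta_\nu(x,\xi)]$, where $x^{-\nu}$ collects the other strategies. Write $X=\prod_\nu X^\nu$ and $n=\sum_\nu n_\nu$. The regularized Nikaido–Isoda (**NI**) function [12, 18] is $V_\alpha=\sum_\nu V^\nu$, where
$$V^\nu(x)=\theta_\nu(x)-\min_{y\in X^\nu}\Big[\theta_\nu(y,x^{-\nu})+\tfrac\alpha2\|y-x^\nu\|^2\Big].\tag{1.1}$$
For player-convex costs, $V_\alpha$ is nonnegative on $X$ and vanishes there exactly at the Nash equilibria.

We call $F_\nu=\nabla_{x^\nu}\theta_\nu$ the *own-gradient* of player $\nu$, and $\nabla_{x^{-\nu}}\theta_\nu$ its *cross-gradient*. The own-gradients determine $V_\alpha$, because
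$$\theta_\nu(x)-\theta_\nu(y,x^{-\nu})=\int_0^1\big\langle F_\nu(y+\tau(x^\nu-y),x^{-\nu}),\,x^\nu-y\big\rangle\,d\tau .\tag{1.2}$$
The usual formula for $\nabla V_\alpha$ nevertheless involves cross-gradients. This paper measures the cost of not having them.

### 1.1. Prior research on the NI function and on lower bounds

(i) *Minimization of the NI function.* Von Heusinger and Kanzow [18] proved that $V_\alpha$ is differentiable and gave a regularity condition under which its stationary points are equilibria. Raghunathan et al. [13] studied a gradient-based variant. The closest work is that of Marrinan, Shanbhag and Yousefian [11]. Their inexact projected gradient scheme reaches $\varepsilon$-stationarity in $O(\varepsilon^{-2})$ iterations with $O(\varepsilon^{-4})$ samples of the full gradients $\nabla_x\tilde\theta_\nu$.

(ii) *Schemes based on own-gradients.* Stochastic gradient-response [8] and inexact best-response schemes [10] need no cross-gradients, and neither does Fukushima's descent method for the gap function [6]. Their guarantees rest on structure such as monotonicity or contractivity.

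(iii) *Lower bounds for stationarity.* With full gradients, the orders $\varepsilon^{-2}$ (exact) and $\varepsilon^{-4}$ (noisy) are optimal for smooth nonconvex minimization [5, 1]. Tight stochastic bounds are also known for nonconvex–strongly-concave minimax problems [20, 21]. Dimension factors arise for oracles that return only function values [15, 16, 19]. An own-gradient oracle is of neither kind: it returns the integrand in (1.2).

(iv) *Lower bounds for equilibria.* Hidden paths give exponential query bounds for fixed points and Nash equilibria [7, 2, 14]. They do not by themselves bound the cost of NI stationarity, which is polynomial.

### 1.2. Motivation, contributions, and outline

The scheme of [11] needs less structure than those in (ii), but more information. A natural improvement would keep its guarantee and use only own-gradients. We show that this is impossible and find the best guarantee available in high dimension.

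> **Contributions.** Let the costs be $L$-smooth and player-convex, let $L\le\alpha\le2L$, and let $V_\alpha\le\Delta$ on $X$. Put $S=L\Delta/\varepsilon^2$, and suppose $S$ exceeds an absolute constant.
>
> (I) If $n\ge CS\log(n(1+\sigma/\varepsilon))$, every own-gradient method needs $\Omega\big(nS^2(1+n\sigma^2/\varepsilon^2)\big)$ queries on some two-player game (Theorem 5.2).
>
> (II) For fixed $N$ and every $n$, an own-gradient variant of the scheme of [11] attains this order. For $\sigma=0$ and $n\le S$ it needs only $O(n^{4/3}S^{5/3})$ queries (Theorem 3.2).

Without noise and in the regime of (I), the three natural oracles compare as follows.

| Observed at each query | Number of queries |
|---|---|
| Own-gradients and cross-gradients | $O(S\log S)$ |
| Own-gradients and cost values | $O(nS)$ |
| Own-gradients only | $\Theta(nS^2)$ |

Section 2 fixes the model, and Section 3 proves the upper bound. Section 4 constructs the hard games, and Section 5 proves the lower bound.

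**Notation.** $B_r$ is the closed ball of radius $r$ about the origin, and $\Pi$ denotes Euclidean projection. Matrices carry the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Background and Preliminaries

### 2.1. Games and own-gradient methods

**Assumption 2.1 (Player problems).** For every $\nu$ the following hold.

(a) $X^\nu$ is nonempty, compact and convex, and $\theta_\nu(\cdot,x^{-\nu})$ is convex on $X^\nu$ for all feasible $x^{-\nu}$.

(b) $\nabla\theta_\nu$ is $L$-Lipschitz on $\mathbb R^n$.

(c) At every $x$, $\nabla\tilde\theta_\nu(x,\xi)$ has mean $\nabla\theta_\nu(x)$ and mean squared error at most $\sigma^2$.

(d) $L\le\alpha\le2L$, and $V_\alpha\le\Delta$ on $X$.

With $\alpha=2L$, such games lie in the class analyzed in [11].

**Definition 2.2 (Own-gradient method).** Let $\xi^1,\xi^2,\dots$ be independent, unobserved samples. An own-gradient method is a randomized adaptive algorithm that knows $X$ and the parameters above. A query names a point $x\in\mathbb R^n$ and an index $l$, possibly used before, and returns $\tilde F_\nu(x)=\nabla_{x^\nu}\tilde\theta_\nu(x,\xi^l)$ for all $\nu$. The method outputs a point of $X$.

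**Definition 2.3 (Residual).** Let $G_\beta(x)=\beta\big(x-\Pi_X[x-\nabla V_\alpha(x)/\beta]\big)$. A point $x\in X$ is *$\varepsilon$-stationary* if $\|G_L(x)\|\le\varepsilon$.

For $\beta\ge L$ one has $\|G_L\|\le\|G_\beta\|\le(\beta/L)\|G_L\|$ [4, Lemma 9.12]. For fixed $N$ and $\alpha=2L$, the residual of [11] is therefore equivalent to ours up to constants.

We use three standard facts; see [17] for the concentration bounds. Let $U$ be uniform on the unit sphere of $\mathbb R^d$.

- (P1) $\mathbb P(|\langle U,x\rangle|>t\|x\|)\le2e^{-dt^2/2}$.
- (P2) By the Poincaré inequality, an odd $\Lambda$-Lipschitz function of $U$ has second moment at most $2\Lambda^2/d$.
- (P3) With probability at least $1-Ce^{-cd}$, a standard Gaussian $d\times m$ matrix with $m\le d$ has norm at most $3\sqrt d$. With the same probability, an $\mathcal N(0,I/d)$ vector has norm in $[0.9,2]$.

### 2.2. The regularized NI function

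Let $y^\nu=y^\nu(x)$ be the minimizer in (1.1), and put $r=\sqrt{2\Delta/L}$.

**Lemma 2.4 (Properties of $V_\alpha$; cf. [11, 18]).** Under Assumption 2.1, every $x\in X$ satisfies $\|x^\nu-y^\nu\|\le r$ and
$$\begin{aligned}\nabla_{x^\nu}V^\nu(x)&=F_\nu(x)-\alpha(x^\nu-y^\nu),\\ \nabla_{x^{-\nu}}V^\nu(x)&=\nabla_{x^{-\nu}}\theta_\nu(x)-\nabla_{x^{-\nu}}\theta_\nu(y^\nu,x^{-\nu}).\end{aligned}\tag{2.1}$$
Moreover, $\nabla V_\alpha$ is $10NL$-Lipschitz on $X$.

*Proof.* Strong convexity gives $V^\nu(x)\ge\frac\alpha2\|x^\nu-y^\nu\|^2$, and Danskin's theorem gives (2.1). Adding the optimality conditions at $x$ and $x'$ yields $\alpha\|y^\nu(x)-y^\nu(x')\|\le(L+\alpha)\|x-x'\|$. Thus $y^\nu$ is 2-Lipschitz, and $\nabla V^\nu$ has Lipschitz constant at most $L+3L+3\alpha\le10L$. ∎

## 3. An Own-Gradient Algorithm

Set $\varepsilon_0=\varepsilon/(100N)$, $S_0=L\Delta/\varepsilon_0^2$, $\mu=\varepsilon_0/L$, and
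$$M=\Big\lceil\min\{S_0,(nS_0^2)^{1/3}\}+nS_0\sigma^2/\varepsilon_0^2\Big\rceil .$$
Every query in this section uses a fresh sample.

### 3.1. Estimation of the cross-gradient

Fix $x\in X$, a player $\nu$, and a point $\hat y$ such that $\delta=x^\nu-\hat y$ has norm at most $r$. Let $\varphi(\cdot)=\theta_\nu(x^\nu,\cdot)-\theta_\nu(\hat y,\cdot)$, and define
$$f(\tau,U)=\frac1{2\mu}\big\langle F_\nu(\hat y+\tau\delta,x^{-\nu}+\mu U)-F_\nu(\hat y+\tau\delta,x^{-\nu}-\mu U),\delta\big\rangle .$$
Let $\tilde f$ be the same expression computed from two queries. Draw a uniformly random orthonormal basis $(U_i)$ of $\mathbb R^{n-n_\nu}$, and independent points $\tau_{il}$ uniform on $[(l-1)/M,l/M]$. The estimator is
$$\hat g=\sum_iU_i\,\frac1M\sum_{l=1}^M\tilde f(\tau_{il},U_i).\tag{3.1}$$
It combines symmetric differences [16], orthogonal directions [9] and stratified quadrature [3].

**Lemma 3.1 (Error of the estimator).** Under Assumption 2.1, $\mathbb E\|\hat g-\nabla\varphi(x^{-\nu})\|^2\le13\varepsilon_0^2$.

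*Proof.* Given the basis, the mean squared error in each coordinate is the sum of a squared bias, a quadrature variance and a sampling variance.

By (1.2), the bias in direction $U$ is
$$\frac{\varphi(x^{-\nu}+\mu U)-\varphi(x^{-\nu}-\mu U)}{2\mu}-\langle\nabla\varphi(x^{-\nu}),U\rangle .$$
It is odd in $U$, and $2L\mu$-Lipschitz on $B_1$ because $\varphi$ is $2L$-smooth. By (P2), the expected squared biases sum to at most $8\varepsilon_0^2$.

The quadrature variance is at most $M^{-1}\int_0^1f(\tau,U)^2d\tau$, and $f(\tau,\cdot)$ is odd and $Lr$-Lipschitz. It is also at most $L^2r^4/(\mu^2M^3)$, because $f(\cdot,U)$ is $(Lr^2/\mu)$-Lipschitz. Its expected sum over the coordinates is therefore at most
$$\min\Big\{\frac{2L^2r^2}M,\frac{nL^2r^4}{\mu^2M^3}\Big\}=4\varepsilon_0^2\min\Big\{\frac{S_0}M,\frac{nS_0^2}{M^3}\Big\}\le4\varepsilon_0^2 .$$
The sampling variances sum to at most $n\sigma^2r^2/(2\mu^2M)=n\sigma^2S_0/M\le\varepsilon_0^2$. ∎

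### 3.2. Algorithm description

Let $\bar F_\nu$ denote the mean of $1+\lceil\sigma^2/\varepsilon_0^2\rceil$ queries at one point. Put $\beta=20NL$ and $K_0=\lceil960NS\rceil$.

> **Algorithm 1.** Start at any $x_0\in X$. For $k=0,\dots,K_0-1$, with $x=x_k$:
>
> 1. For each $\nu$, start at $y=x^\nu$ and repeat $\lceil\log_2(2S_0)\rceil$ times
> $$y\leftarrow\Pi_{X^\nu}\Big[\frac{Ly+\alpha x^\nu-\bar F_\nu(y,x^{-\nu})}{L+\alpha}\Big].$$
> Let $\hat y$ be the projection of the result onto $x^\nu+B_r$.
> 2. Estimate the two blocks in (2.1) by $\bar F_\nu(x)-\alpha(x^\nu-\hat y)$ and (3.1). Let $g_k$ be the sum of these estimates over $\nu$.
> 3. Set $x_{k+1}=\Pi_X[x_k-g_k/\beta]$.
>
> Return a uniformly chosen point among $x_0,\dots,x_{K_0-1}$.

**Theorem 3.2 (Upper bound).** Let Assumption 2.1 hold and $S\ge1$. Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $2/3$. For a constant $C_N$ depending only on $N$, it makes at most
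$$C_N\Big(\min\{nS^2,\,n^{4/3}S^{5/3}\}+n^2S^2\sigma^2/\varepsilon^2\Big)$$
queries.

*Proof.* The map $F_\nu(\cdot,x^{-\nu})$ is monotone and $L$-Lipschitz on $X^\nu$, so $y\mapsto Ly-F_\nu(y,x^{-\nu})$ is $\sqrt2L$-Lipschitz there. The noiseless update in step 1 is thus a $2^{-1/2}$-contraction with fixed point $y^\nu$. Noise adds at most $\varepsilon_0/(2L)$ per step in root mean square. Since $y^\nu\in x^\nu+B_r$, the root mean square of $\hat y-y^\nu$ is at most $3\varepsilon_0/L$.

The right side of (2.1) is $3L$-Lipschitz in $y^\nu$. With Lemma 3.1, the error $e_k=g_k-\nabla V_\alpha(x_k)$ has root mean square at most $N(9+1+\sqrt{13})\varepsilon_0\le14N\varepsilon_0$.

The rest follows [11, §4]. The descent lemma, the projection inequality and Young's inequality give
$$V_\alpha(x_{k+1})\le V_\alpha(x_k)-\tfrac\beta4\|x_{k+1}-x_k\|^2+\tfrac1{2\beta}\|e_k\|^2 .$$
Also $\|G_\beta(x_k)\|^2\le2\beta^2\|x_{k+1}-x_k\|^2+2\|e_k\|^2$. Summing over $k$, the output satisfies
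$$\mathbb E\|G_\beta\|^2\le8\beta\Delta/K_0+8(14N\varepsilon_0)^2\le\varepsilon^2/3 .$$
Markov's inequality gives the success probability. Each iteration uses at most $CNnM$ queries, which gives the count. ∎

If $\sigma=0$ and cross-gradients are observed, two queries replace (3.1). If exact cost values are observed, $O(n)$ finite differences replace it. This proves the first two rows of the table.

## 4. A Family of Hard Games

The construction has three parts.

- A *base game* ensures that, at every point a method can find, some player has a deviation of constant value. This is needed because every equilibrium is stationary.
- The base costs are reweighted by a function $h$ of the cost level $\tau$ and of extra variables $(w,z)$ controlled by the rival. An own-gradient shows $h$ at one level, whereas $\nabla V_\alpha$ averages $\nabla h$ over an interval of levels.
- This average is a chain of $T$ stages, modeled on [5, 1]. Each stage is opened by a hidden vector, its *key*. At any single level the key is covered by a large random *mask*, and the masks nearly cancel in the average.

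Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### 4.1. The base game

Given $g:\mathbb R^d\to B_2$, define
$$\vartheta_1(u)=\frac{\|u^1-u^2-g(u^2)\|^2}{400},\qquad\vartheta_2(u)=\frac{\|u^2-u^1\|^2}{400}.$$
Both lie in $[0,1]$ on $B_8\times B_8$. Call $u\in B_4\times B_4$ *unsettled* if some player can lower its base cost by at least $c_*$ with a deviation in $B_4$.

The next lemma is a smooth version of the hidden-path constructions of [7, 14], in the imitation form used in [2]. We prove it because we need dimension-free second derivatives.

**Lemma 4.1 (Hidden equilibria).** There are absolute constants $c_*,C$ such that, for $K\ge2$ and $d\ge C\log K$, some random smooth map $g:\mathbb R^d\to B_2$ has the following properties.

(a) $\|Dg\|,\|D^2g\|\le C$.

(b) Any randomized algorithm that evaluates $g$ at $K$ points of $B_8$ and returns $u\in B_4\times B_4$ returns an unsettled point with probability at least $0.9$.

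*Proof.* **The path.** Take a smooth $\psi:\mathbb R\to[0,1]$ that is positive exactly on $(-2,2)$ and has $\psi'>0$ on $(-2,-1]$. Take a smooth nonincreasing $\psi_0$ equal to $-s$ for $s\le-1$ and to $0$ for $s\ge0$. Consider the curve $(\psi_0(s),\psi(s-1),\psi(s-2),\dots)$ in $\ell_2$.

For $s\le-1$ it is a ray. For $s>-1$, its last nonzero coordinate determines $s$ and has positive derivative. It is therefore an injective immersion that avoids the origin. For $s\ge2$, increasing $s$ by one shifts the coordinates. Points with $|s-s'|\ge4$ have disjoint supports or are at distance at least 3. By compactness, the norm and speed are at least $c$, the derivatives of orders one to four are bounded, and chords have length at least $c\min\{1,|s-s'|\}$.

Fix a unit vector $e_0$ and put $J=3K+6$. Draw $e_1,\dots,e_J$ independently and uniformly from the unit sphere of $e_0^\perp$. If $|\langle e_i,e_j\rangle|>1/16$ for some $i\ne j$, set $g\equiv e_0$. By (P1), this has probability at most $0.05$. Otherwise let
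$$\gamma(s)=\psi_0(s)e_0+\sum_{j=1}^J\psi(s-j)e_j,\qquad s\le J-1 .$$
Any eight of the $e_j$ have a Gram matrix with spectrum in $[\frac12,\frac32]$, so $\gamma$ inherits all the bounds above. Also $\|\gamma(s)\|<3$ for $s\ge-1$.

**The field.** Let $\rho\le1/4$ be a small absolute constant. The *tube* consists of the points at distance less than $\rho$ from $\gamma((-\infty,J-2])$. For $u$ in the tube, all $s$ with $\|\gamma(s)-u\|<\rho$ lie in an interval of length $C\rho$. On that interval, $\|\gamma(s)-u\|^2$ has second derivative at least $c$. Hence there is a unique nearest parameter $s(u)$. By the implicit function theorem it is smooth, with first and second derivatives bounded by $C$.

Let $\mathsf t$ be the unit tangent at $s(u)$ and $\mathsf n=\gamma(s(u))-u$. Then $\mathsf n\perp\mathsf t$ and $\langle\mathsf t,e_0\rangle\le0$. Define
$$\mathsf n'=\mathsf n+\frac{\langle\mathsf n,e_0\rangle}{1-\langle\mathsf t,e_0\rangle}(\mathsf t-e_0),\qquad b=\big[1-\Gamma(8\|\mathsf n\|^2/\rho^2-1)\big]\big[1-\Gamma(s(u)-J+4)\big].$$
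Put $b=0$ outside the tube, and set $g=b\,\mathsf n'+(1-2b)e_0$. This field satisfies (a). Direct calculation gives $\mathsf n'\perp e_0$ and $\|\mathsf n'\|=\|\mathsf n\|$.

We claim that if $u\in B_4$ is outside the tube or has $s(u)\le J-4$, then
$$\max_{\bar u\in B_4}\langle g(u),\bar u-u\rangle=4\|g(u)\|-\langle g(u),u\rangle\ge c.\tag{4.1}$$
At such points $0<b<1$ forces $\|\mathsf n\|^2\ge\rho^2/8$. Thus $\|g\|^2=b^2\|\mathsf n\|^2+(1-2b)^2\ge c$, which proves (4.1) for $\|u\|\le7/2$.

If $\|u\|>7/2$, only the ray can be within distance $\rho$ of $u$. Write $u=u_0e_0+u_\perp$. Then $g=-bu_\perp+(1-2b)e_0$, so $\langle g,u\rangle\le(1-2b)u_0$. If $b\ge1/2$, then $u_0>0$ and this is nonpositive. If $b<1/2$, then $u_0\le(16-\rho^2/8)^{1/2}$ and $1-2b\le\|g\|$. Both cases give (4.1).

**Hiding the end.** Call $u$ *$k$-blind* if $\langle u,e_j\rangle\le c'$ for all $j>k$, where $c'$ is a small absolute constant. For such $u$ and $s\ge k+2$ we have $\langle u,\gamma(s)\rangle\le4c'$. On the other hand, $\|u-\gamma(s)\|<\rho$ would give $\langle u,\gamma(s)\rangle\ge c$. So at a $k$-blind point only the arc $s<k+2$ matters, and it depends only on $e_1,\dots,e_{k+3}$.

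Simulate the algorithm by answering query $t$ from this arc with $k=3(t-1)$, returning $e_0$ wherever the formula is undefined. Treat the output $u^2$ as query $K+1$. In the simulation, query $t$ is independent of every $e_j$ with $j>3(t-1)$. By (P1) and a union bound, each query $t$ is $3(t-1)$-blind, except with total probability $0.05$. Outside the two exceptional events, the simulated and true runs agree and (4.1) holds at the output $u^2$.

Finally, let $p=\Pi_{B_4}[u^2+g(u^2)]$. The projection inequality bounds the left side of (4.1) by $10\|p-u^2\|$. Hence one of $\|u^1-p\|$ and $\|u^1-u^2\|$ is at least $c$. Player 1 gains at least $\|u^1-p\|^2/400$ by moving to $p$, and player 2 gains $\|u^1-u^2\|^2/400$ by moving to $u^1$. ∎

### 4.2. A chain with keys

Fix a smooth odd $\chi$ with $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'=0$ outside $(-2,2)$. Write $\chi_a(t)=a\chi(t/a)$. For a constant $\ell\ge2$, let
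$$\Gamma_\ell(t)=\Gamma(t/\ell-1),\qquad\Phi=\chi_{2\ell}-\chi+5\ell,\qquad P(t)=\int_0^{-t}\Gamma_\ell .$$
The function $\Phi$ is nondecreasing with values in $[0,10\ell]$. It is constant on $[-1,1]$ and has slope 1 for $2\le|t|\le2\ell$. The function $P$ is nonincreasing, vanishes for $t\ge-\ell$, and has slope $-1$ for $t\le-2\ell$.

For $m\ge1$, the functions $\phi_{m,i}(\tau)=\Gamma(m\tau-i+1)-\Gamma(m\tau-i)$, $0\le i\le m$, form a partition of unity on $[0,1]$. At most two are nonzero at any $\tau$, and each has integral $1/m$ over $\mathbb R$.

Stage $j\in\{1,\dots,T\}$ has a direction $a_j$, a key $k_j$, and masks $\zeta_{j0},\dots,\zeta_{jT}$, all in $\mathbb R^d$. The $a_j$ are orthonormal. Let $Z_j$ be the matrix with columns $\zeta_{ji}$. For a constant $\eta\in(0,1]$, call the data *admissible* if
$$0.9\le\|k_j\|\le2,\qquad\|Z_j\|\le\eta\sqrt T\qquad\text{for all }j.$$
For $w,z\in\mathbb R^d$, put $t_j=\langle a_j,w\rangle$, $p_0=1$, $p_j=\Gamma_\ell(t_j)$ and $\omega_j=p_1\cdots p_{j-1}(1-p_j)$. Define
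$$q_j=\sum_{i=0}^T\phi_{T,i}(\tau)\,\chi_4(\langle k_j+\zeta_{ji},z\rangle)+(4+\chi_2(t_j))\,\Gamma(4\langle k_j,z\rangle-1),$$
$$h(\tau,w,z)=\sum_{j=1}^T\big[P(t_j)-p_{j-1}\Phi(t_j)-\omega_jq_j\big].\tag{4.2}$$
Averaged over $\tau$, the first term of $q_j$ pulls $z$ toward the key. Once $z$ is aligned with the key, the second term carries $t_j$ across the flat part of $\Phi$. Put $D=\ell^2\sqrt T$.

**Lemma 4.2 (Stage weights).** We have $\sum_j\omega_j\le1$. For constants $|b_j|\le1$, the function $W=\sum_jb_j\omega_j$ satisfies $\|\nabla W\|\le C/\ell$ and $\|\nabla^2W\|\le C/\ell^2$.

*Proof.* View $\omega_j$ as the probability that the first failure occurs at trial $j$, in independent trials with success probabilities $p_i$. The function $W$ is multilinear in $(p_i)$, and for $i<j$,
$$|\partial_{p_i}W|\le2\prod_{l<i}p_l,\qquad|\partial_{p_i}\partial_{p_j}W|\le2\prod_{l<j,\,l\ne i}p_l .$$
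Since $1-\Gamma$ is nonnegative with bounded second derivative, $\Gamma_\ell'(t_i)^2\le C(1-p_i)/\ell^2$. Moreover,
$$\sum_i(1-p_i)\prod_{l<i}p_l\le1,\qquad\sum_{i<j}(1-p_i)(1-p_j)\prod_{l<j,\,l\ne i}p_l\le1,$$
because each sum adds probabilities of disjoint events. These estimates bound the gradient and the Frobenius norm of the off-diagonal Hessian. The diagonal entries are at most $2\sup|\Gamma_\ell''|$ in absolute value. ∎

**Lemma 4.3 (Derivative bounds).** Let the data be admissible, and put $\hat h(\tau,w,z)=\int_0^\tau h(\tau',w,z)\,d\tau'$. On $[0,1]\times B_{2D}\times B_2$, with $C$ independent of $\ell$ and $\eta$,
$$|h|+|\partial_\tau h|\le C\ell^2T,\qquad\|\nabla_{w,z}h\|\le C\sqrt T,\qquad\|\nabla_z\hat h\|+\|\nabla^2_{w,z}\hat h\|\le C .$$

*Proof.* The sum $\sum_j[P(t_j)-p_{j-1}\Phi(t_j)]$ is at most $2D\sqrt T+10\ell T$ in absolute value. Its partial derivatives in $(t_j)$ are bounded by $C$, and its Hessian is tridiagonal with entries bounded by $C$.

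Next, $|q_j|\le16$, $|\partial_\tau q_j|\le CT$ and $\|\nabla_{w,z}q_j\|\le C\sqrt T$. In the primitive $\hat q_j$, the functions $\phi_{T,i}$ become weights $\pi_i\in[0,1/T]$ with sum at most 1. For $|b_i|\le1$ and a unit vector $e$,
$$\Big\|\sum_i\pi_ib_i\zeta_{ji}\Big\|\le\frac{\|Z_j\|}{\sqrt T}\le1,\qquad\sum_i\pi_i\langle k_j+\zeta_{ji},e\rangle^2\le10 .$$
So $\hat q_j$ and its first two derivatives in $(w,z)$ are bounded by $C$. Now use the product rule. In terms that differentiate $\omega_j$, apply Lemma 4.2 with coefficients proportional to $q_j$, to $\hat q_j$, or to a directional derivative of $\hat q_j$. ∎

**Lemma 4.4 (No stationary point before the last stage).** Let $\ell$ be a sufficiently large absolute constant, and let the data be admissible. Let $\bar h$ be the mean of $h$ over an interval $I\subset[0,1]$ with $|I|\ge10^4\eta^2$. If $(w,z)\in B_D\times B_1$, $t_T<2\ell$ and $0<\kappa\le1$, then
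$$\big\|(w,z)-\Pi_{B_D\times B_1}[(w,z)-\kappa\nabla\bar h(w,z)]\big\|\ge c\kappa .$$

*Proof.* Denote the projected point by $(w^+,z^+)$. Let $j$ be the first index with $t_j<2\ell$, so that $p_0=\dots=p_{j-1}=1$.

**Case 1: $|t_j|\le2$ and $\langle k_j,z\rangle\le1/2$.** Here $\omega_j=1$ and the other weights vanish. Let $\pi_i\le1/(|I|T)$ be the mean of $\phi_{T,i}$ over $I$, and put $b_i=\chi_4'(\langle k_j+\zeta_{ji},z\rangle)$. Then
$$-\nabla_z\bar h=\Lambda k_j+e,\qquad\sum_i\pi_ib_i\le\Lambda\le C,\qquad e=\sum_i\pi_ib_i\zeta_{ji}.$$
We have $\|e\|\le\eta/\sqrt{|I|}\le0.01$. Also $b_i=1$ unless $|\langle\zeta_{ji},z\rangle|>2$, and those indices have total weight at most $\eta^2/(4|I|)$. Thus $\Lambda\ge0.99$.

With $\bar z=k_j/\|k_j\|$ it follows that $\langle-\nabla_z\bar h,\bar z-z\rangle\ge0.99\cdot0.4-0.02>1/3$. The projection inequality gives
$$\kappa/3\le\langle z^+-z,\bar z-z^+\rangle+\kappa\|\nabla_z\bar h\|\,\|z^+-z\|\le C\|z^+-z\| .$$

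**Case 2: otherwise.** Writing $\bar q_i$ for the mean of $q_i$ over $I$,
$$\partial_{t_j}\bar h=P'(t_j)-\Phi'(t_j)-\omega_j\chi_2'(t_j)\Gamma(4\langle k_j,z\rangle-1)-\Gamma_\ell'(t_j)\Phi(t_{j+1})-\sum_i\bar q_i\,\partial_{t_j}\omega_i ,$$
where the fourth term is absent if $j=T$. The first four terms, with their signs, are nonpositive. The first equals $-1$ if $t_j\le-2\ell$, the second if $2\le|t_j|\le2\ell$, and the third if $|t_j|\le2$. By Lemma 4.2, $\partial_{t_j}\bar h\le-1+C/\ell\le-3/4$.

Now $w^+=\varrho(w-\kappa\nabla_w\bar h)$, where $0\le1-\varrho\le\kappa\|\nabla_w\bar h\|/D\le C\kappa/\ell^2$. For large $\ell$,
$$\langle a_j,w^+-w\rangle\ge\tfrac34\varrho\kappa-2\ell(1-\varrho)\ge\kappa/2 .\qquad∎$$

### 4.3. The games

Fix $\ell$ as in Lemma 4.4. By Lemma 4.3, choose $C_1\ge1$ with $|h|,|\partial_\tau h|\le C_1T/4$. For a small absolute constant $c_0\le1$, set
$$A=\Delta/3,\qquad R=\sqrt{A/(c_0L)},\qquad\lambda=R/\sqrt T .$$
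Player $\nu\in\{1,2\}$ selects $x^\nu=(Ru^\nu,\lambda w^\nu,\lambda z^\nu)$ with $(u^\nu,w^\nu,z^\nu)\in B_4\times B_D\times B_1$. The diameter of $X$ is at most $C\sqrt{\Delta/L}$. The costs are
$$\theta_\nu(x)=A\int_0^{\vartheta_\nu(u)}H(\tau,w^{-\nu},z^{-\nu})\,d\tau,\qquad H=1+\frac h{C_1T}.\tag{4.3}$$
To define them outside $X$, first pass each block through $\mathcal R_a(y)=(1-\Gamma(\|y\|/a-1))y$, where $a$ is the radius of its ball. This map is the identity on $B_a$ and takes values in $B_{2a}$. It satisfies $\|D\mathcal R_a\|\le C$ and $\|D^2\mathcal R_a\|\le C/a$.

A sample is an array $\xi=(\xi_{ji})$ of vectors in $\mathbb R^d$, with $1\le j\le T$ and $0\le i\le m$. The functions $\tilde h$ and $\tilde\theta_\nu$ are obtained from (4.2) and (4.3) by replacing $q_j$ with
$$\tilde q_j=q_j+\sum_{i=0}^m\phi_{m,i}(\tau)\langle\xi_{ji},z\rangle .$$
We use two families. In both, $(a_j)$ is a uniformly random orthonormal frame and $k_j\sim\mathcal N(0,I/d)$. The frame, the keys and all masks are independent.

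- **Exact family.** Here $\xi=0$, and $\zeta_{ji}\sim\mathcal N(0,v^2I)$ with $v^2=\eta^2T/(9d)$.
- **Noisy family.** Here $\zeta=0$, and the masks are $\xi_{ji}\sim\mathcal N(0,v^2I)$ with $v^2=c_2\sigma^2T^2/(L\Delta)$.

**Proposition 4.5 (Properties of the games).** The absolute constants $c_0,\eta,c_2$ and the integer $m$ can be chosen so that the following hold for all admissible data and every $g$ from Lemma 4.1.

(a) The game satisfies Assumption 2.1 for any $\alpha\in[L,2L]$.

(b) If $x\in X$ has $u$ unsettled and $\langle a_T,w^\nu\rangle<2\ell$ for both $\nu$, then $\|G_L(x)\|\ge c\sqrt{L\Delta/T}$.

(c) One own-gradient query can be answered from one value of $g$ on $B_8$ and two values of $\tilde h$ on $[0,1]\times B_{2D}\times B_2$.

*Proof.* (a) Since $3/4\le H\le5/4$, we have $0\le\theta_\nu\le5A/4$ and hence $V_\alpha\le\Delta$.

The cost $\theta_\nu$ does not depend on $(w^\nu,z^\nu)$. On $X$, its Hessian in $u^\nu$ is
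$$A\Big[\frac H{200}I+\partial_\tau H\;\nabla_{u^\nu}\vartheta_\nu\,\nabla_{u^\nu}\vartheta_\nu^{\top}\Big].$$
This is positive definite, because $|\partial_\tau H|\le1/4$ and $\|\nabla_{u^\nu}\vartheta_\nu\|^2=\vartheta_\nu/100\le1/100$.

By Lemmas 4.1 and 4.3, the second derivatives of $\theta_\nu/A$ are bounded by $C$ in $u$, by $C/T$ in $(w,z)$, and by $C/\sqrt T$ in the mixed block. The maps $\mathcal R_a$ preserve these bounds, since the first derivatives in $u$, $w$, $z$ are at most $C$, $C/\sqrt T$, $C/T$ respectively. In the variable $x$, the Hessian is therefore at most $CA/R^2=Cc_0L$. Choose $c_0$ to make this at most $L$. This choice does not depend on $\eta$.

The difference $\tilde\theta_\nu-\theta_\nu$ is linear in $\xi$, so sampled gradients are unbiased. In the noisy family, $\mathbb E(\tilde h-h)^2\le4v^2$. The $u$-blocks thus contribute variance at most $CA^2v^2/(TR)^2\le Cc_2\sigma^2$.

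The $(w,z)$-blocks involve $\xi$ only through the vectors $\int_0^{\vartheta_\nu}\sum_i\phi_{m,i}\xi_{ji}\,d\tau$, whose covariances are at most $(v^2/m)I$. Their contribution tends to zero as $m\to\infty$, uniformly in $x$ and the data. A small $c_2$ and a large $m$ make the total at most $\sigma^2$.

(b) Let player $\nu$ have a deviation that lowers $\vartheta_\nu$ by $c_*$. By convexity, moving a fraction $t$ of the way shows that
$$V^\nu(x)\ge A\big(\tfrac34c_*t-64t^2/c_0\big).$$
Hence $V^\nu(x)\ge\frac54c_1A$ for an absolute constant $c_1\in(0,1]$. Let $I$ be the interval between the base costs of player $\nu$ at $(y^\nu,x^{-\nu})$ and at $x$. Since $V^\nu(x)\le\frac54A|I|$, we get $|I|\ge c_1$. Set $\eta=\sqrt{c_1}/100$.

The rival's summand in $V_\alpha$ has zero gradient in the block $\lambda(w^{-\nu},z^{-\nu})$. By (2.1), the gradient of $V_\alpha$ in that block is $A|I|\nabla\bar h/(C_1T\lambda)$. Lemma 4.4 with $\kappa=c_0|I|/C_1$ gives $\|G_L(x)\|\ge cL\lambda\kappa\ge c\sqrt{L\Delta/T}$.

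(c) The only nonzero block of $\tilde F_\nu$ is
$$\frac AR\Big(1+\frac{\tilde h(\vartheta_\nu(u),w^{-\nu},z^{-\nu})}{C_1T}\Big)\nabla_{u^\nu}\vartheta_\nu(u),$$
up to the known maps $\mathcal R_a$ and their Jacobians. Neither $\nabla_{u^1}\vartheta_1$ nor $\nabla_{u^2}\vartheta_2$ involves $Dg$. ∎

## 5. Complexity Analysis

It remains to show that values of $\tilde h$ reveal the keys slowly. Even in the exact family, each answer amounts to at most two noisy linear measurements of the current key.

**Lemma 5.1 (Progress along the chain).** In either family, put $Q=\lfloor d^2v^2/30000\rfloor$. Suppose $1\le K\le TQ/2$ and $d\ge CT\log(2KT)$. Consider a randomized algorithm that evaluates $\tilde h$ at $K$ points of $[0,1]\times B_{2D}\times B_2$, with arbitrary reuse of samples, and returns $w^1,w^2\in B_D$. With probability at least $0.8$, the data are admissible and $|\langle a_T,w^\nu\rangle|\le1$ for both $\nu$.

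*Proof.* By (P3), the data are admissible except with probability $0.05$.

If $|t_i|\le1$ for all $i\ge j$, then
$$\tilde h=\sum_{i<j}\big[P(t_i)-p_{i-1}\Phi(t_i)-\omega_i\tilde q_i\big]-5\ell p_{j-1}-p_1\cdots p_{j-1}\,\tilde q_j .\tag{5.1}$$
If also $\langle k_j,z\rangle\le1/4$ and the data are admissible, then
$$\tilde q_j=\begin{cases}\sum_i\phi_{T,i}(\tau)\,\chi_4(\langle k_j+\zeta_{ji},z\rangle)&\text{in the exact family},\\[2pt]\sum_i\phi_{m,i}(\tau)\,\langle k_j+\xi_{ji},z\rangle&\text{in the noisy family}.\end{cases}\tag{5.2}$$

We simulate the algorithm with a stage counter $j$, initially 1. A query with $\langle k_j,z\rangle\le1/4$ is answered by (5.1) and (5.2). Any other query is answered by (5.1) with the true $\tilde q_j$, and it *ends* stage $j$. The simulation stops if stage $T$ ends.

**The simulation is faithful.** Consider a query or output chosen while the counter equals $j$. Both this event and the chosen point depend only on $a_1,\dots,a_{j-1}$ and on variables independent of the frame. Given these, each $a_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

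By (P1), all queries and outputs satisfy $|t_i|\le1$ for every $i$ at least the current counter, except with probability $2(K+2)Te^{-cd/T}\le0.05$. Outside this event, and for admissible data, the simulation agrees with the true run as long as it continues.

**Each stage is long.** Condition on the data of the stages before $j$ and on the algorithm's internal randomness. The key $k_j$ and the masks of stage $j$ retain their original distribution. Continue the run using (5.2) without ever ending the stage. This does not change the first time at which $\langle k_j,z\rangle>1/4$.

Each answer is then determined by at most two numbers $\langle k_j+\zeta,z\rangle$, where $\zeta$ is a mask of stage $j$. Masks belonging to different samples count as different masks. Reveal these numbers.

For each number, subtract from $z$ its projection on the vectors used earlier with the same mask. If nothing remains, the number is already known. Otherwise normalize the remainder to a unit vector $z'$. The new information is
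$$Y=\langle k_j,z'\rangle+\langle\zeta,z'\rangle .$$
Given $k_j$ and the past, the component of $\zeta$ orthogonal to its earlier measurement vectors is still an isotropic Gaussian. So the last term is conditionally $\mathcal N(0,v^2)$.

After $t$ such measurements, the posterior of $k_j$ is therefore $\mathcal N(\hat k_t,\Sigma_t)$ with $\Sigma_t\preceq I/d$. The means form a martingale starting at zero, and
$$\mathbb E\|\hat k_{t+1}-\hat k_t\|^2=\mathbb E\frac{\|\Sigma_tz'\|^2}{\langle z',\Sigma_tz'\rangle+v^2}\le\frac1{d^2v^2}.$$
By Doob's inequality, $\|\hat k_t\|\le1/16$ for all $t\le2Q$, except with probability $512Q/(d^2v^2)\le1/40$.

While this bound holds, the next query has $\langle k_j,z\rangle$ conditionally Gaussian with mean at most $1/8$ and variance at most $4/d$. It exceeds $1/4$ with probability at most $e^{-d/512}$. Thus stage $j$ ends within its first $Q$ queries with probability at most $1/40+Ke^{-d/512}\le1/20$.

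If all $T$ stages end within $K\le TQ/2$ queries, at least $T/2$ of them end within $Q$ queries. By Markov's inequality, this has probability at most $0.1$. The three exceptional events have total probability at most $0.2$. Outside them, the counter is at most $T$ when the outputs are chosen, and the claim follows. ∎

**Theorem 5.2 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$, $\sigma\ge0$ and $\alpha\in[L,2L]$. Suppose
$$S=\frac{L\Delta}{\varepsilon^2}\ge C,\qquad n\ge CS\log\big(n(1+\sigma/\varepsilon)\big).$$
Then there is a two-player strategy set $X\subset\mathbb R^n$ of diameter at most $C\sqrt{\Delta/L}$ such that every own-gradient method making at most
$$K=\Big\lfloor c\,nS^2\Big(1+\frac{n\sigma^2}{\varepsilon^2}\Big)\Big\rfloor$$
queries fails, on some game on $X$ satisfying Assumption 2.1, to return an $\varepsilon$-stationary point with probability at least $0.7$.

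*Proof.* Put $d=\lfloor n/6\rfloor$, and fix any leftover coordinates at zero. Let $T=\lfloor c_3S\rfloor$, with $c_3$ so small that the bound in Proposition 4.5(b) exceeds $\varepsilon$. Use the family with the larger $v^2$. Then
$$Td^2v^2\ge c\max\{dT^2,\ d^2T^2\sigma^2/\varepsilon^2\},$$
and $Q\ge1$ because $d$ is large. A small enough constant in the definition of $K$ therefore ensures $2K\le TQ/2$. Since $S\le n$, we have $\log(4KT)\le C\log(n(1+\sigma/\varepsilon))$. So the dimension conditions of Lemmas 4.1 and 5.1 hold.

Draw $g$ independently of the chain, and answer the queries by the formula in Proposition 4.5(c). Apply Lemma 4.1, treating the chain and the samples as the algorithm's internal randomness. Apply Lemma 5.1 with $2K$ evaluations, treating $g$ as internal randomness.

With probability at least $0.7$, the data are admissible and the output meets the conditions of Proposition 4.5(b), so it is not $\varepsilon$-stationary. By averaging, some fixed $g$ and some fixed admissible data give failure probability at least $0.7$. ∎

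**Corollary 5.3 (Optimal complexity).** Under the conditions of Theorem 5.2, consider two-player games satisfying Assumption 2.1. The worst-case number of own-gradient queries needed to find an $\varepsilon$-stationary point with probability $2/3$ is
$$\Theta\Big(\frac{nL^2\Delta^2}{\varepsilon^4}+\frac{n^2L^2\Delta^2\sigma^2}{\varepsilon^6}\Big),$$
whether or not samples may be reused.

*Proof.* Theorem 3.2 uses only fresh samples, and Theorem 5.2 permits reuse. ∎

## 6. Concluding Remarks

The dimension-free guarantee of [11] cannot be obtained from own-gradients. In high dimension and at a fixed positive noise level, the best possible bound is larger by a factor of order $n^2\varepsilon^{-2}$. Even exact own-gradients require order $n\varepsilon^{-4}$ queries. For $\sigma=0$ and $n=o(S)$, Theorem 3.2 gives $o(nS^2)$ queries, so the dimension threshold is sharp up to its logarithm.

Three questions remain open. We have not determined the complexity below that threshold. The hard games are not claimed to satisfy the regularity condition of [18], which the stationarity bounds of [11] do not use either, and that condition might reduce the cost. Finally, the noisy family uses sampled costs that need not be convex or uniformly smooth, as [11] permits. Stronger assumptions on the samples might reduce the second term in Corollary 5.3, though not the first.
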